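\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Thresholds for the Moment Generating Function\\ of Markov Dependent Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neeman, Shi and Ward bound a noncommutative moment generating function of centered $d\times d$ matrices, driven by a Markov chain with spectral parameter $\lambda$, in terms of the sum of the norms of the variances. We determine how far this proxy can be replaced by the norm $v$ of the sum of the variances. For a real parameter, let $w$ be their Bernstein exponent evaluated at $v$. We prove the bound $d(2+w)/(2-w)$ for $w<2$, and for each $w>2$ we find a parameter and examples for which the function is exponentially large in $d$. For a complex parameter $e^{i\phi}$ with $|\phi|\le\pi/2$, small $v$, and summands of norm at most $\sqrt v$, we prove the bound $d(1+O(v))$ when $||\phi|-\pi/4|>\arctan\lambda$. Under the reverse strict inequality there is a transition at an explicit value of $v\log d$. The same theorem covers products of the matrices $I+F_j$. These have no such transition when independent, but for every $\lambda\in(0,1)$ they have one at $v\log d=2\pi\sqrt{1-\lambda^2}/\lambda$. As an application, we show that the Golden--Thompson tail bound with a supremum over phases has worst-case deviation scale $\sqrt v\log^{3/2}d$ for fixed $\lambda\in(0,1)$.
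\end{abstract}

\section{Introduction}
A matrix concentration inequality is largely judged by its variance proxy. For centered random symmetric $d\times d$ matrices $F_1,\dots,F_n$ the two usual choices are
\[
\sigma^2=\sum_j\|\E F_j^2\|\qquad\text{and}\qquad v=\Big\|\sum_j\E F_j^2\Big\|,\qquad v\le\sigma^2\le dv .
\]
For independent summands, the method of Ahlswede and Winter \cite{AW} gives the first, and later work of Oliveira \cite{Ol} and Tropp \cite{Tr} reached the second.

For summands $F_j(s_j)$ evaluated along a Markov chain, a standard tool is the multi-matrix Golden--Thompson inequality \cite{SBT,GLSS}. It reduces tail bounds to estimates on
\begin{equation}\label{eq:Z}
\cZ(z)=\E\Big\|\prod_{j=1}^n\exp\Big(\frac z2F_j(s_j)\Big)\Big\|_F^2,\qquad z=\theta e^{i\phi},\quad|\phi|\le\pi/2 .
\end{equation}
Neeman, Shi and Ward \cite{NSW} were able to treat time-dependent functions $F_j$, which is where $\sigma^2$ and $v$ differ. Their Hoeffding and Bernstein bounds on $\cZ$ have proxies of the first kind. They expect these bounds to be sharp, and they raise the improvement of the proxy as an open problem.

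We study that problem for $\cZ$ itself, with matching upper bounds and examples. The answer depends on the phase $\phi$. On the real axis, $v$ controls $\cZ/d$ in every dimension up to a threshold, and we find the best such threshold. In two sectors of half-angle $\arctan\lambda$ around $\phi=\pm\pi/4$, no dimension-free threshold exists: however small $v$ is, $\cZ$ can grow exponentially in $d$. The growth sets in when $v\log d$ crosses a critical value. We compute this value, and also the power of $d$ that describes $\log\cZ$ beyond it.

The second result is a case of a theorem on products $\prod_jh(F_j(s_j))$ for a general entire function $h$. The choice $h(x)=1+x$ gives the products that arise in stochastic approximation. For independent factors the expected squared Frobenius norm is at most $d/(1-v)$ when $v<1$. We show that any positive amount of Markov dependence destroys every bound of this type, already for a symmetric two-state chain and summands of rank two.

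\subsection{Related work}
In terms of results, the closest work is \cite{NSW}, which extends \cite{GLSS,Qiu}. Kachaiev \cite{Ka} recently gave a short proof of its Hoeffding bound on $\cZ$. He also describes a 2026 result of Song, which feeds that bound into \cite{SBT} to get a tail bound with prefactor $d$ and the sharp scalar exponent. Zanetti \cite{Za} bounds $\sup_\phi\cZ$ for time-inhomogeneous chains. All of these bounds on $\cZ$ accumulate a scalar contribution from each time step. So does the growth bound of Huang, Niles-Weed, Tropp and Ward for independent products \cite[Theorem 5.1]{HNTW}. The optimality discussion in \cite{NSW} uses multiples of the identity, for which $\sigma^2=v$.

In terms of techniques, we split a function into its mean and a remainder, as in \cite{He,GLSS,NSW}, and our examples use the two-state chains of Le\'on and Perron \cite{LP}. We then estimate the whole trajectory at once. This follows Kato's smooth perturbation theory \cite{Kato} and the small-gain and dissipation arguments of control theory \cite{Zames,Wi}. The logarithm comes from triangular truncation, whose theory is due to Matsaev, Gohberg and Krein \cite{GK}; see \cite{ACN} for the constant $1/\pi$. We prove the version we need. The example at a complex phase is modelled on the exponentially shallow bound states that a weak perturbation splits from a spectral edge \cite{Si}.

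\section{Main Results}\label{sec:main}
Our statements draw on the following assumptions.

\begin{assumption}\label{a:chain}
The sequence $s_1,\dots,s_n$ is a stationary Markov chain on a general state space, with kernel $P$ and marginal law $\mu$. Moreover $\|P-\Pi\|\le\lambda<1$, where $\Pi$ is the projection of $L^2(\mu)$ onto the constants.
\end{assumption}

\begin{assumption}\label{a:F}
The $F_j$ are measurable functions with values in the real symmetric $d\times d$ matrices, $\E_\mu F_j=0$, and $\|\sum_j\E_\mu F_j^2\|\le v$.
\end{assumption}

\begin{assumption}\label{a:bern}
We have $\|F_j(s)\|\le M$ for all $j,s$. The parameter $\theta$ is \emph{admissible}, meaning that $\theta>0$ and $\lambda e^{\theta M}<1$.
\end{assumption}

\begin{assumption}\label{a:small}
We have $\|F_j(s)\|^2\le v$ for all $j,s$.
\end{assumption}

Under the first three assumptions, \cite{NSW} proves $\cZ(\theta)\le d\exp(\psi(\theta)\sigma^2)$, where
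\[
\psi(\theta)=\frac1{M^2}\Big(e^{\theta M}-1-\theta M+\frac{\lambda(e^{\theta M}-1)^2}{1-\lambda e^{\theta M}}\Big).
\]
Our first theorem says what remains of this when $\sigma^2$ is replaced by $v$.

\begin{theorem}[Real Parameter]\label{thm:real}
Fix $\lambda\in[0,1)$, $M>0$ and $w>0$. Consider chains and functions satisfying Assumptions \ref{a:chain}, \ref{a:F}, \ref{a:bern} with $\psi(\theta)v\le w$.
\begin{enumerate}
\item If $w<2$, then all of them satisfy
\[
\cZ(\theta)\le d\,\frac{2+w}{2-w}.
\]
\item If $w>2$, there are an admissible $\theta$ and $c_0>0$ such that, for all large $d$, some example on two states has $\cZ(\theta)\ge e^{c_0d}$.
\item For every admissible $\theta$, every $d\ge2$ and every $\beta\in(0,w)$, the supremum of $\log\cZ(\theta)$ over examples on two states is at least
\[
(d-1)\Big(\beta-2\log\frac{w+\beta}{w-\beta}\Big).
\]
\end{enumerate}
\end{theorem}

Since $(2+w)/(2-w)=e^{w+O(w^3)}$, part (1) permits the replacement almost without loss when $w$ is small. Part (2) shows that the constant $2$ is optimal. Part (3) gives exponential growth at every admissible $\theta$ once $w>4$. With $\beta=w-2$ its rate is $w-2-2\log(w-1)$, while \cite{NSW} gives $\log\cZ(\theta)\le\log d+dw$. For large $w$ and $d$, then, the exponent in \cite{NSW} is asymptotically attained even though $\sigma^2$ is nearly $dv$.

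For the second theorem, fix an entire function $h(x)=1+ax+bx^2+\cdots$ with complex coefficients. Define
\[
\Gamma(d,v)=\sup\ \log\Big(\frac1d\,\E\Big\|\prod_{j=1}^nh(F_j(s_j))\Big\|_F^2\Big),
\]
where the supremum runs over all $n$, all chains and all functions satisfying Assumptions \ref{a:chain}, \ref{a:F}, \ref{a:small}. The behavior of $\Gamma$ is decided by the disc
\begin{equation}\label{eq:disc}
\mathcal D=\Big\{b+\frac{a^2\zeta}{1-\zeta}:|\zeta|\le\lambda\Big\},\quad\text{with center }c=b+\frac{a^2\lambda^2}{1-\lambda^2}\text{ and radius }\varrho=\frac{|a|^2\lambda}{1-\lambda^2}.
\end{equation}

\begin{theorem}[General Factors]\label{thm:gen}
Fix $h$, $\lambda\in[0,1)$ and $\varepsilon\in(0,1)$. There are $C,v_0>0$, depending only on these, such that the following hold for $0<v\le v_0$.
\begin{enumerate}
\item If $|\re c|>\varrho$, then $\Gamma(d,v)\le Cv$ for every $d$.
\item If $|\re c|<\varrho$, put
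\[
\kappa=|\im c|+\sqrt{\varrho^2-(\re c)^2},\qquad D_\pm=\exp\Big((1\pm\varepsilon)\frac{2\pi}{\kappa v}\Big).
\]
Then
\[
\Gamma(d,v)\le Cv\ \ (d\le D_-),\qquad\Gamma(d,v)\le\frac{Cd}{D_-}\ \ (d\ge D_-),\qquad\Gamma(d,v)\ge\frac d{D_+}\ \ (d\ge D_+).
\]
The lower bound is achieved by the symmetric chain on $\{-1,1\}$ with correlation $\lambda$, and $F_j(s)=sA_j$ with each $A_j$ of rank at most two.
\end{enumerate}
\end{theorem}

Geometrically, the two cases are that $\mathcal D$ misses the imaginary axis and that the axis passes through its interior. In the second case $\kappa$ is the largest modulus of an imaginary point of $\mathcal D$. We do not treat the boundary case $|\re c|=\varrho$. The examples have deterministic $F_j^2$, so the theorem is equally sharp under the Hoeffding-type hypothesis $F_j(s)^2\preceq A_j^2$, $\|\sum_jA_j^2\|\le v$.

Say that there is a \emph{transition at $x_*$} if, for each fixed $x>0$, as $d\to\infty$,
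\[
\Gamma\Big(d,\frac x{\log d}\Big)\to0\quad\text{when }x<x_*,\qquad\Gamma\Big(d,\frac x{\log d}\Big)=d^{\,1-x_*/x+o(1)}\quad\text{when }x>x_* .
\]
Write $\alpha(\lambda)=(1+\lambda)/(1-\lambda)$. In the first corollary below, the modulus $\theta$ in \eqref{eq:Z} has been absorbed into the $F_j$. Both corollaries are proved in the appendix.

\begin{corollary}[Complex Parameter]\label{cor:phase}
Let $h(x)=\exp(e^{i\phi}x/2)$ with $|\phi|\le\pi/2$. If $||\phi|-\pi/4|>\arctan\lambda$, then $\Gamma(d,v)=O(v)$ as $v\to0$, uniformly in $d$. If $||\phi|-\pi/4|<\arctan\lambda$, there is a transition at
\[
x_*=\frac{16\pi(1-\lambda^2)}{(1+\lambda^2)|\sin2\phi|+\sqrt{4\lambda^2-(1+\lambda^2)^2\cos^22\phi}},
\]
which equals $16\pi/\alpha(\lambda)$ at $\phi=\pm\pi/4$.
\end{corollary}

\begin{corollary}[Perturbations of the Identity]\label{cor:id}
Let $h(x)=1+x$. If $\lambda=0$ and $v<1$, then $\Gamma(d,v)\le-\log(1-v)$ for every $d$. If $0<\lambda<1$, there is a transition at $x_*=2\pi\sqrt{1-\lambda^2}/\lambda$.
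\end{corollary}

\subsection{Roadmap}
Section \ref{sec:start} writes the expectation as a linear recursion and introduces a family of rank-one products governed by a scalar renewal equation. Section \ref{sec:upper} proves the upper bounds. For a real parameter they follow from a quadratic inequality that telescopes. For general $h$ we obtain an equation of the form $y\approx Vm_0+TRy$. Here $R$ records the correlations of the chain and lies within $\varrho$ of $cI$. The operator $T$ is a triangular truncation, with real part $O(v)$ and imaginary part at most about $v\log d/(2\pi)$. The equation can therefore become singular only through an imaginary point of $\mathcal D$. Section \ref{sec:lower} constructs the examples, and Section \ref{sec:app} turns to tail bounds.

\section{Preliminaries}
\subsection{Notation}
Vectors are written in bold. We use $A^\dagger$ for the conjugate transpose of a matrix or vector, and $T^*$ for the adjoint of an operator. Also $\re T=(T+T^*)/2$ and $\im T=(T-T^*)/2i$. For real symmetric $F$ the matrix $h(F)$ equals its transpose. Reversing the order of a product of such matrices therefore preserves its Frobenius norm.

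\subsection{Markov chains}
Let $\mathcal H=L^2(\mu;\mathbb C^{d\times d})$, with inner product $\E_\mu\tr(Y^\dagger Y')$. Matrices are identified with constant functions. The norms of the variables $Y,m,g,y,\eta,u$ below are Hilbert space norms, while $\|F_j(s)\|$ is the spectral norm. The operators $P$, $\Pi$ and $P_0=P-\Pi$ act entrywise, so $\|P_0\|\le\lambda$ on $\mathcal H$. Each two-state example has kernel $\lambda I+(1-\lambda)\Pi$, for which $\|P_0\|=\lambda$.

\section{Starting point}\label{sec:start}
Let $(\cE_jY)(s)=h(F_j(s))Y(s)h(F_j(s))^\dagger$. The Markov property gives
\[
\E\Big\|\prod_{j=1}^nh(F_j(s_j))\Big\|_F^2=\langle I,P\cE_1P\cE_2\cdots P\cE_nI\rangle .
\]
Our assumptions do not depend on the order of the list $F_1,\dots,F_n$. For upper bounds we may thus reverse it and study
\begin{equation}\label{eq:rec}
Y_j=P\cE_jY_{j-1},\qquad Y_j=m_j+g_j,\qquad m_j=\Pi Y_j .
\end{equation}
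Hermitian initial data remain Hermitian. If $Y_0=I$, then the expectation divided by $d$ equals $\tr m_n/d$, which is at most $\|m_n\|/\|m_0\|$.

For lower bounds, take a $2\pi$-periodic function $W$ with $0\le W\le W_{\max}$ and average $1$. Put
\[
k_r=\frac1{2\pi}\int_{-\pi}^\pi e^{-irt}W(t)\,dt,\qquad K(\zeta)=\sum_{r\ge1}k_r\zeta^r .
\]
The Toeplitz matrix $(k_{j-l})_{0\le j,l\le n}$ lies between $0$ and $W_{\max}I$. Hence there are unit vectors $\bx_0,\dots,\bx_n\in\mathbb C^{n+1}$, real if $W$ is even, such that
\begin{equation}\label{eq:gram}
\bx_j^\dagger\bx_l=k_{j-l},\qquad\sum_j\bx_j\bx_j^\dagger\preceq W_{\max}I .
\end{equation}
Given scalars $\xi_l$, let $X_0=I$ and $X_{j+1}=(I+\xi_j\bx_j\bx_j^\dagger)X_j$, and set $q_j=\bx_j^\dagger X_j\bx_0$. Summing the increments of $X_j\bx_0$ yields
\begin{equation}\label{eq:renew}
q_j=k_j+\sum_{l=0}^{j-1}k_{j-l}\,\xi_lq_l,\qquad|q_j|\le\|X_j\|_F .
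\end{equation}
This recursion does not involve $n$, and $q_j$ depends only on $\xi_0,\dots,\xi_{j-1}$. We will use the Poisson kernel $\mathsf P_\nu(t)=\sum_{r\in\mathbb Z}\nu^{|r|}e^{irt}$ for $0<\nu<1$. Its maximum is $(1+\nu)/(1-\nu)$.

\section{Bounding the operator norm}\label{sec:upper}
\subsection{Real parameter}
The functions $\varphi_1(x)=(e^x-1)/x$ and $\varphi_2(x)=(e^x-1-x)/x^2$ are positive and increasing on $\mathbb R$. So is
\[
\Psi(x)=\varphi_2(x)+\frac{\lambda\varphi_1(x)^2}{1-\lambda e^x}\qquad\text{on }\{\lambda e^x<1\},
\]
and $\psi(\theta)=\theta^2\Psi(\theta M)$. The following scalar inequality is proved in the appendix.

\begin{lemma}\label{lem:scalar}
Let $0<\lambda<1$ and $\lambda e^x<1$. For real $y,g$ put $\eta=\varphi_2(x)y+\varphi_1(x)g$ and $u=\varphi_1(x)y+e^xg$. Then
\[
\frac{2\eta^2}{\Psi(x)}\le2y\eta+\frac{g^2}\lambda-\lambda u^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:real}(1)]
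We may assume $\lambda>0$, since the case $\lambda=0$ follows by letting $\lambda\downarrow0$. All matrices here are real. We have $\cE_j=e^{L_j}$, where $L_jY=\frac\theta2(F_jY+YF_j)$. At each state, $L_j$ is self-adjoint with spectrum at most $\theta M$. For a constant $m$, we have $\Pi L_jm=0$ and $\sum_j\|L_jm\|^2\le\theta^2v\|m\|^2$. By duality,
\begin{equation}\label{eq:dual}
\Big\|\sum_j\Pi L_j\eta_j\Big\|^2\le\theta^2v\sum_j\|\eta_j\|^2\qquad\text{for all }\eta_1,\dots,\eta_n.
\end{equation}
Run \eqref{eq:rec} from $Y_0=I$, and define
\[
y_j=L_jm_{j-1},\qquad\eta_j=\varphi_2(L_j)y_j+\varphi_1(L_j)g_{j-1},\qquad u_j=\varphi_1(L_j)y_j+e^{L_j}g_{j-1}.
\]
Then $\cE_jY_{j-1}=m_{j-1}+u_j=m_{j-1}+y_j+g_{j-1}+L_j\eta_j$. Consequently $m_j-m_{j-1}=\Pi L_j\eta_j$ and $\|g_j\|=\|P_0u_j\|\le\lambda\|u_j\|$. Apply Lemma \ref{lem:scalar} in an eigenbasis of $L_j$ at each state, and integrate:
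\[
\frac{2\|\eta_j\|^2}{\Psi(\theta M)}\le2\langle y_j,\eta_j\rangle+\frac{\|g_{j-1}\|^2-\|g_j\|^2}\lambda .
\]
Moreover $2\langle y_j,\eta_j\rangle=2\langle m_{j-1},m_j-m_{j-1}\rangle\le\|m_j\|^2-\|m_{j-1}\|^2$. We sum over $j$, and use $g_0=0$ and \eqref{eq:dual}, to get
\[
\|m_n-m_0\|^2\le\frac w2\big(\|m_n\|^2-\|m_0\|^2\big).
\]
Thus $\|m_n\|-\|m_0\|\le\frac w2(\|m_n\|+\|m_0\|)$, which rearranges to the claim.
\end{proof}

\subsection{General factors}
We now work on $\mathcal H^n$ with its Hilbert norm, and let $\dagger$ act on each component pointwise. For Hermitian-valued $G_1,\dots,G_n$ define
\[
(Vm)_j=F_jm,\qquad(T\eta)_j=F_j\sum_{l<j}\E_\mu[F_l\eta_l],\qquad(T_G\eta)_j=F_j\sum_{l<j}\E_\mu[\eta_lG_l].
\]
Then $\|V\|^2\le v$, and $T$ is the strictly lower triangular part of $VV^*$. Set $H=\im T$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:trunc}
Under Assumption \ref{a:F}:
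\begin{enumerate}
\item $\|\re T\|\le v/2$.
\item If $\tr\sum_j\E_\mu F_j^2\le Dv$ for an integer $D\ge1$, then $\|H\|\le\frac v{2\pi}(\log D+2)$.
\item If $\|\sum_j\E_\mu G_j^2\|\le v'$, then $\|T_G\|\le\sqrt{vv'}$.
\end{enumerate}
\end{lemma}

The chain enters through the operator $S$ given by $(S\eta)_1=0$ and $(S\eta)_j=P_0\eta_{j-1}$. It commutes with $\dagger$ and has norm at most $\lambda$. Put $\Lambda=\sum_{r\ge1}S^r$ and $R=bI+a^2\Lambda$. Direct computation gives
\begin{gather*}
R-cI=\frac{a^2}{1-\lambda^2}(S-\lambda^2I)(I-S)^{-1},\\
\lambda^2\|\eta-S\eta\|^2-\|S\eta-\lambda^2\eta\|^2=(1-\lambda^2)\big(\lambda^2\|\eta\|^2-\|S\eta\|^2\big)\ge0 .
\end{gather*}
Together these show that $\|R-cI\|\le\varrho$.

\begin{proposition}\label{prop:main}
Suppose that Assumptions \ref{a:chain}, \ref{a:F}, \ref{a:small} hold and that, for some $\varsigma>0$,
\begin{equation}\label{eq:H}
|1-ict|\ge\varrho|t|+\varsigma(1+|t|)\qquad\text{for every $t$ in the spectrum of $H$}.
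\end{equation}
There are $C,v_0>0$, depending only on $\lambda$, $\varsigma$ and an upper bound for $|h|$ on the unit disc, with the following property. If $v\le v_0$, every Hermitian solution of \eqref{eq:rec} satisfies $\|Y_n\|\le C\|Y_0\|$. If also $g_0=0$, then $\|m_n\|\le(1+Cv)\|m_0\|$.
\end{proposition}

\begin{proof}
Here $O(x)$ denotes an element of norm at most $Cx$.

\emph{One step.} Put $h_1(x)=(h(x)-1)/x$, $h_2(x)=(h_1(x)-a)/x$ and $N_j=F_jh_1(F_j)$. Define
\[
y_j=F_jm_{j-1},\qquad\eta_j=h_2(F_j)y_j+h_1(F_j)g_{j-1}+\tfrac12h_1(F_j)Y_{j-1}N_j^\dagger .
\]
Then $N_jY_{j-1}+\frac12N_jY_{j-1}N_j^\dagger=ay_j+F_j\eta_j$. Adding the conjugate transpose gives $\cE_jY_{j-1}-Y_{j-1}$. Since $y_j$ has mean zero,
\begin{align}
m_j-m_{j-1}&=\E_\mu[F_j\eta_j]+\E_\mu[\eta_j^\dagger F_j],\label{eq:m}\\
g_j&=P_0\big(g_{j-1}+ay_j+\bar ay_j^\dagger+F_j\eta_j+\eta_j^\dagger F_j\big).\label{eq:g}
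\end{align}
Let $g=(g_0,\dots,g_{n-1})$. From $\|F_j(s)\|\le\sqrt v$ and $m_{j-1}N_j^\dagger=y_j^\dagger h_1(F_j)^\dagger$ we get
\[
\eta=by+ag+\tfrac12|a|^2y^\dagger+O\big(\sqrt v(\|y\|+\|g\|)\big).
\]
Solving \eqref{eq:g} gives $g=a\Lambda y+\bar a\Lambda y^\dagger+O(\|g_0\|+\sqrt v\|\eta\|)$. Put $\Delta=\|y\|+\|g_0\|$. For small $v$ these two relations imply $\|g\|+\|\eta\|\le C\Delta$, and then
\begin{equation}\label{eq:eta}
\eta=Ry+|a|^2\big(\tfrac12I+\Lambda\big)y^\dagger+O\big(\|g_0\|+\sqrt v\,\Delta\big).
\end{equation}
Summing \eqref{eq:m} and multiplying on the left by $F_j$ gives
\begin{equation}\label{eq:y}
y=Vm_0+T\eta+T_F\eta^\dagger .
\end{equation}

\emph{The terms containing $y^\dagger$.} These are not small in \eqref{eq:eta}, but they contribute little to \eqref{eq:y}. Fix $r\ge0$. Let $G_j=P_0^rF_{j-r}$ for $j>r$, and $G_j=0$ otherwise. Applying $P_0^r$ to $F_{j-r}\bx$ for each vector $\bx$ shows that $\sum_j\E_\mu G_j^2\preceq\lambda^{2r}vI$. For $j>r$,
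\[
(S^ry^\dagger)_j=m_{j-r-1}G_j=m_{j-1}G_j-(m_{j-1}-m_{j-r-1})G_j .
\]
Write this as $S^ry^\dagger=p^{(r)}-e^{(r)}$, with both terms zero for $j\le r$. Since $F_jp^{(r)}_j=y_jG_j$, we have $Tp^{(r)}=T_Gy$. By Lemma \ref{lem:trunc}(3), its norm is at most $\lambda^rv\|y\|$. By \eqref{eq:m}, $\|m_j-m_{j-1}\|\le2\sqrt v\|\eta_j\|$, and so $\|e^{(r)}\|\le2r\lambda^rv\|\eta\|$. Both bounds are summable in $r$.

We also have $\|T_F\eta^\dagger\|\le v\|\eta\|$. Substituting \eqref{eq:eta} into \eqref{eq:y} therefore gives
\begin{equation}\label{eq:loop}
y=f+T(Ry+e),\qquad\|f\|\le\sqrt v\|m_0\|+Cv\Delta,\qquad\|e\|\le C\big(\|g_0\|+\sqrt v\,\Delta\big).
\end{equation}

\emph{Solving the equation.} Rewrite \eqref{eq:loop} as
\[
(I-icH)y=f+(\re T)(Ry+e)+iH\big((R-cI)y+e\big).
\]
By \eqref{eq:H} and the spectral theorem, $\|(I-icH)^{-1}\|\le1/\varsigma$ and $\|(I-icH)^{-1}H\|\le1/(\varrho+\varsigma)$. Using Lemma \ref{lem:trunc}(1), we obtain
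\[
\|y\|\le\frac\varrho{\varrho+\varsigma}\|y\|+C\big(\sqrt v\|m_0\|+\|g_0\|+\sqrt v\,\Delta\big).
\]
For small $v$ it follows that $\Delta\le C(\sqrt v\|m_0\|+\|g_0\|)$. Finally, \eqref{eq:m} gives $\|m_n-m_0\|\le2\|V^*\eta\|\le C\sqrt v\,\Delta$, and \eqref{eq:g} gives $\|g_n\|\le C\Delta$. Both conclusions follow.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:gen}]
Suppose $|\re c|>\varrho$. For every real $t$ we have both $|1-ict|\ge|\re c||t|$ and $|1-ict|\ge|\re c|/|c|$. A convex combination of these gives \eqref{eq:H} on all of $\mathbb R$. Proposition \ref{prop:main} now proves (1).

Suppose $|\re c|<\varrho$. If $0<|t|\le(1-\varepsilon/2)/\kappa$, then $1/(it)\notin\mathcal D$, which means $|1-ict|>\varrho|t|$. This inequality also holds at $t=0$. By compactness, the inequality in \eqref{eq:H} holds on this interval for some $\varsigma>0$.

Let $D=\lceil D_-\rceil$. For small $v$, Lemma \ref{lem:trunc}(2) shows that Proposition \ref{prop:main} applies to any block of consecutive indices with $\tr\sum\E_\mu F_j^2\le Dv$. The total trace is at most $dv$, so this proves the bound for $d\le D_-$.

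For $d\ge D_-$, scan the indices in order. Whenever the next index would push the trace of the current block above $Dv$, close the block, make that index a block by itself, and start again. This happens at most $d/D$ times. A single index multiplies $\|Y\|$ by at most $2$ when $v$ is small, and every other block multiplies it by at most $C$. Hence $\log(\|Y_n\|/\|Y_0\|)\le C(1+d/D)\le2Cd/D_-$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Real parameter}
By scaling we take $M=1$. A two-state chain with one rare state can imitate independent factors, as the next lemma shows. Its proof is in the appendix.

\begin{lemma}\label{lem:block}
Let $\theta$ be admissible and $\tau>0$. There are i.i.d.\ real variables $\xi_l$ with
\[
\E(1+\xi_l)=e^{\tau\psi(\theta/2)},\qquad\E(1+\xi_l)^2=e^{\tau\psi(\theta)} .
\]
For real vectors as in \eqref{eq:gram} with $n=d-1$, the number $\E\|X_{d-1}\|_F^2$ is a limit of values of $\cZ(\theta)$ for two-state examples. These examples satisfy Assumptions \ref{a:chain}, \ref{a:F}, \ref{a:bern} with $v=\tau W_{\max}$.
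\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:real}(3)]
Take $\tau=\beta/\psi(\theta)$ and $W=\mathsf P_\nu$ with $\nu=(w-\beta)/(w+\beta)$. Then $W_{\max}=w/\beta$, so $\psi(\theta)v=w$. Since $k_r=\nu^{|r|}$, equation \eqref{eq:renew} reduces to $q_j=\nu(1+\xi_{j-1})q_{j-1}$ with $q_0=1$. Therefore $\E q_{d-1}^2=(\nu^2e^\beta)^{d-1}$, and Lemma \ref{lem:block} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}(2)]
Choose an integer $N\ge2$ with $w(1-1/N)>2$, and put $\beta=w/N$ and $\tau=\beta/\psi(\theta)$. Let $W=N$ on $[-\pi/N,\pi/N]$ and $W=0$ on the rest of the period. Again $\psi(\theta)v=w$. We have $k_1>0$, and Parseval's identity gives $\sum_{r\ge1}k_r^2=(N-1)/2$. We can thus fix $J$ with $\beta\sum_{r=1}^Jk_r^2>1$.

Let $\bar\xi=\E\xi_l$, and define $\rho_r$ by the formal identity $\sum_{r\ge1}\rho_r\zeta^r=K/(1-\bar\xi K)$. Taking generating functions in \eqref{eq:renew} gives
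\[
q_j=(1+\bar\xi)\rho_j+\sum_{l<j}\rho_{j-l}(\xi_l-\bar\xi)q_l\qquad(j\ge1).
\]
The terms in the sum are martingale differences, so
\begin{equation}\label{eq:second}
\E q_j^2\ge\operatorname{Var}(\xi_0)\sum_{l<j}\rho_{j-l}^2\,\E q_l^2 .
\end{equation}
Let $\theta$ increase to $\log(1/\lambda)$, which is $\infty$ if $\lambda=0$. Then $\psi(\theta/2)/\psi(\theta)\to0$. Hence $\bar\xi\to0$, each $\rho_r\to k_r$, and $\operatorname{Var}(\xi_0)\to e^\beta-1>\beta$. We may therefore fix an admissible $\theta$ and $c_0>0$ such that
\[
\operatorname{Var}(\xi_0)\sum_{r=1}^J\rho_r^2e^{-2c_0r}\ge1 .
\]
Every $\E q_j^2$ is positive, because $q_0=1$ and $\rho_1=k_1>0$. Induction in \eqref{eq:second} now gives $\E q_j^2\ge c_1e^{2c_0j}$ for all $j$, where $c_1=\min_{l<J}e^{-2c_0l}\E q_l^2>0$. Lemma \ref{lem:block} completes the proof.
\end{proof}

\subsection{General factors}
The example uses a function $W$ with two parts. A smooth peak carries almost all the mass and makes neighboring vectors nearly parallel. A very short plateau of height almost $v$, before normalization, supplies a logarithmic singularity of $K$. We place the edge of the plateau at a frequency where the chain produces the point $i\kappa$ of $\mathcal D$.

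\begin{proof}[Proof of the lower bound in Theorem \ref{thm:gen}]
Conjugating the coefficients of $h$ does not change $\Gamma$, so assume $\im c\ge0$. The curve
\[
R_0(\omega)=b+\frac{a^2\lambda e^{i\omega}}{1-\lambda e^{i\omega}}
\]
traces the boundary of $\mathcal D$ with nonzero speed. It crosses the imaginary axis transversally at $i\kappa$. Fix $\omega_0$ with $R_0(\omega_0)=i\kappa$, so that $\re R_0'(\omega_0)\ne0$.

\emph{The matrices.} For a parameter $\omega$ near $\omega_0$, let
\[
W=\delta^{-2}\Big(v^3\,\mathsf P_{1-v}+(v-2v^2)\mathbf 1_{[\omega,\omega+v^3]}\Big),
\]
extended periodically. Here $\delta^2=v^3(1+O(v))$ is chosen to make the average equal to $1$. Then $\delta^2W\le v$. Let $s_0,s_1,\dots$ be the symmetric chain on $\{-1,1\}$, for which $\E[s_j\mid s_0,\dots,s_l]=\lambda^{j-l}s_l$ when $l\le j$. Take $F_j(s)=s\delta\,\bx_j\bx_j^\dagger$. By \eqref{eq:gram}, $\sum_jF_j^2\preceq vI$. These matrices are complex Hermitian, and we will pass to real ones at the end. We have $h(F_j(s_j))=I+\xi_j\bx_j\bx_j^\dagger$, where
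\[
\xi_j=h(s_j\delta)-1=p_0+p_1s_j,\qquad p_0=b\delta^2+O(\delta^4),\qquad p_1=a\delta+O(\delta^3).
\]

\emph{An exact equation for the mean.} Put $A_j=\E q_j$ and $B_j=\E[s_jq_j]$. Since $q_l$ is a function of $s_0,\dots,s_{l-1}$, equation \eqref{eq:renew} gives
\[
A_j=k_j+\sum_{l<j}k_{j-l}(p_0A_l+p_1B_l),\qquad B_j=\sum_{l<j}\lambda^{j-l}k_{j-l}(p_0B_l+p_1A_l).
\]
Eliminating $B$, we find that the formal series $A(\zeta)=\sum_jA_j\zeta^j$ satisfies
\begin{equation}\label{eq:disp}
(1-G)A=1+K,\qquad G(\zeta)=K(\zeta)\Big(p_0+\frac{p_1^2K(\lambda\zeta)}{1-p_0K(\lambda\zeta)}\Big).
\end{equation}
As $|k_r|\le1$, the absolute values of the coefficients of the bracket sum to $O(\delta^2)$. For small $v$, all coefficients of $G$ thus have modulus at most $1$, and $G$ is analytic in the open unit disc.

\emph{A root inside the disc.} Summing the series for $K$ gives
\[
\delta^2K(\zeta)=\frac{v^3(1-v)\zeta}{1-(1-v)\zeta}+\frac{v-2v^2}{2\pi i}\Big[\log\big(1-\zeta e^{-i(\omega+v^3)}\big)-\log\big(1-\zeta e^{-i\omega}\big)\Big].
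\]
Evaluate this at $\zeta=e^{-\gamma+i\omega}$ with $\gamma=e^{-2\pi t/v}$, where $t$ is a second parameter near $1/\kappa$. The first term is $O(v^2)$. The first logarithm is $O(\log(1/v))$, and the second is $-2\pi t/v+O(1)$. At the point $\lambda\zeta$, the plateau contributes only $O(v^4)$ to $\delta^2K$. Hence
\begin{equation}\label{eq:asym}
\delta^2K(\zeta)=-it+O\big(v\log(1/v)\big),\qquad K(\lambda\zeta)=\frac{\lambda e^{i\omega}}{1-\lambda e^{i\omega}}+O(v).
\end{equation}
So $G(\zeta)$, viewed as a continuous function of $(\omega,t)$, converges to $\Phi(\omega,t)=-itR_0(\omega)$ as $v\to0$. The convergence is uniform near $(\omega_0,1/\kappa)$.

At that point $\Phi=1$, $\partial_t\Phi=\kappa$, and $\im\partial_\omega\Phi=-\re R_0'(\omega_0)/\kappa\ne0$. Thus $\Phi$ is a local diffeomorphism of the plane, and $\Phi-1$ has nonzero winding number on every small circle around the point. For small $v$ the same is true of $G(\zeta)-1$ on a fixed such circle. We can therefore choose $\omega$ and $t$, with $|t-1/\kappa|\le\varepsilon/(2\kappa)$, so that $G(\zeta_0)=1$ at $\zeta_0=e^{-\gamma+i\omega}$. By \eqref{eq:asym}, $|1+K(\zeta_0)|\ge1$.

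\emph{Growth.} Let $A^{(n)}$ be the truncation of $A$ at degree $n$, and let $A_*=\max_{j\le n}|A_j|\ge1$. By \eqref{eq:disp}, the series $(1-G)A^{(n)}-(1+K)$ has no terms of degree at most $n$. Its other coefficients have modulus at most $(n+2)A_*$. Evaluating it at $\zeta_0$ gives
\[
1\le(n+2)A_*\sum_{r>n}e^{-\gamma r}\le(n+2)A_*\frac{e^{-\gamma n}}\gamma .
\]
By \eqref{eq:renew} and Jensen's inequality, some $j\le n$ therefore satisfies
\begin{equation}\label{eq:growth}
\E\|X_j\|_F^2\ge\frac{\gamma^2e^{2\gamma n}}{(n+2)^2}.
\end{equation}

\emph{Real matrices.} Replace each $F_l=F_l'+iF_l''$, with $F_l',F_l''$ real, by the real symmetric matrix $\left(\begin{smallmatrix}F_l'&-F_l''\\F_l''&F_l'\end{smallmatrix}\right)$. A fixed unitary conjugates this matrix to $F_l\oplus\overline{F_l}$. The replacement thus preserves the variance bound, gives rank two, and does not decrease the Frobenius norm of the product. Take $n=\lfloor d/2\rfloor-1$ and pad with zeros to dimension $d$. Then \eqref{eq:growth} gives
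\[
\Gamma(d,v)\ge\gamma d-3-2\log(1/\gamma)-3\log d .
\]
We have $\gamma\ge D_+^{-\chi}$ with $\chi=(1+\varepsilon/2)/(1+\varepsilon)<1$. If $d\ge D_+$, then $\gamma d\ge d^{1-\chi}$ and $\log(1/\gamma)\le\log d$. For small $v$ we conclude that $\Gamma(d,v)\ge\gamma d/2\ge d/D_+$.
\end{proof}

\section{An Application to the Golden--Thompson Method}\label{sec:app}
The tail bounds of \cite{NSW} are derived from the inequality
\[
\Pr\Big(\lambda_{\max}\Big(\sum_jF_j(s_j)\Big)\ge t\Big)\le\mathcal B(t):=\inf_{\theta>0}\ d^{1-\pi/4}e^{-\pi\theta t/4}\sup_{|\phi|\le\pi/2}\cZ(\theta e^{i\phi}).
\]
We can now find the worst-case scale at which $\mathcal B$ becomes useful, even if $\cZ$ is computed exactly. By scaling we take $v=1$.

\begin{theorem}[Limit of the Method]\label{thm:barrier}
Fix $\lambda\in(0,1)$, let $d$ be sufficiently large, and put $t_d=\sqrt{\alpha(\lambda)}\log^{3/2}d$. Under Assumptions \ref{a:chain}, \ref{a:F}, \ref{a:small} with $v=1$, we always have $\mathcal B(t_d)\le d^{-2}$. There is a two-state example satisfying these assumptions for which $\mathcal B(t_d/11)\ge1$, although its true upper tail is at most $d\exp(-(1-\lambda)^2t^2/32)$ for every $t>0$.
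\end{theorem}

\begin{proof}
Write $\alpha=\alpha(\lambda)$. For the first claim take $\theta^2=8\pi/(\alpha\log d)$, and apply Proposition \ref{prop:main} to $\theta F_j$ with $h(x)=\exp(e^{i\phi}x/2)$. Lemma \ref{lem:trunc} gives $\|H\|\le6/\alpha$, and $|c|+\varrho=\alpha/8$ for every $\phi$. So \eqref{eq:H} holds with $\varsigma=1/28$, uniformly in $\phi$. Hence $\cZ(\theta e^{i\phi})\le2d$ for large $d$. Since $\pi\theta t_d/4>3.9\log d$, the claim follows.

For the example, put $\theta_0^2=32\pi/(\alpha\log d)$ and $t_0=(\log d)/\theta_0\ge t_d/11$. Apply Theorem \ref{thm:gen} in dimension $d-1$, with $\phi=\pi/4$, $\kappa=\alpha/8$, $v=\theta_0^2$ and $\varepsilon=1/4$. Then $D_+=d^{5/8}$. After division by $\theta_0$, we obtain functions $s\mapsto sA_j$ with $\sum_jA_j^2\preceq I$ and $\log\cZ(\theta_0e^{i\pi/4})\ge d^{1/3}$. Let $N=\lceil4t_0^2\rceil$. Append a diagonal entry to $A_j$ equal to $N^{-1/2}$ for $j\le N$ and to $0$ afterwards, extending the list by zeros if necessary. This preserves both properties.

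The function $\cZ$ is subharmonic, and it is even because the chain is symmetric. Hence $\cZ^*(\theta)=\sup_{|\phi|\le\pi/2}\cZ(\theta e^{i\phi})$ is nondecreasing. There are three ranges of $\theta$.
\begin{itemize}
\item For $\theta\le\theta_0$, we have $\cZ^*(\theta)\ge\cZ(0)=d\ge e^{\theta t_0}$.
\item For $\theta_0\le\theta\le N/t_0$, we have $\log\cZ^*(\theta)\ge d^{1/3}\ge N\ge\theta t_0$.
\item For $\theta\ge N/t_0$, the event $s_1=\dots=s_N=1$ and the appended entry give $\cZ(\theta)\ge2^{-N}e^{\theta\sqrt N}\ge e^{\theta t_0}$.
\end{itemize}
Thus $\mathcal B(t)\ge1$ for all $t\le t_0$.

Finally, $\sum_js_jA_j=\sum_l\epsilon_l\tilde A_l$, where $\epsilon_1=s_1$, $\epsilon_l=s_l-\lambda s_{l-1}$ and $\tilde A_l=\sum_{j\ge l}\lambda^{j-l}A_j$. The $\epsilon_l$ are martingale differences bounded by $2$. Operator convexity of the square gives $\sum_l\tilde A_l^2\preceq(1-\lambda)^{-2}I$. The matrix Azuma inequality \cite[Theorem 7.1]{Tr} bounds the upper tail of a Hermitian martingale by $d\exp(-t^2/(8\|\sum_lU_l^2\|))$, when its $l$th difference has square at most the fixed matrix $U_l^2$. Take $U_l=2\tilde A_l$.
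\end{proof}

\section{Discussion}
We have located the boundary of the region in which the norm of the summed variances controls the moment generating function \eqref{eq:Z}. Our lower bounds concern this function and the bound $\mathcal B$ built from it. They do not rule out tail bounds with proxy $v$ obtained in other ways. Indeed, the example in Theorem \ref{thm:barrier} has one.

Three questions remain. At a given real $\theta$, Theorem \ref{thm:real} places the threshold for $\psi(\theta)v$ between $2$ and $4$, and we have not found its exact value. The boundary case of Theorem \ref{thm:gen} is open; it includes independent summands at $\phi=\pm\pi/4$. Lastly, our examples show growth in expectation, and it would be useful to know whether the same transition governs the typical size of the product.

\appendix
\section{Proofs for Section \ref{sec:main} (Main Results)}
\begin{proof}[Proof of Corollaries \ref{cor:phase} and \ref{cor:id}]
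If $v=x/\log d$ and $x_*=2\pi/\kappa$, then $D_\pm=d^{(1\pm\varepsilon)x_*/x}$. Since $\varepsilon$ is arbitrary, Theorem \ref{thm:gen}(2) gives a transition at $x_*$. It remains to compute the discs.

For $h(x)=\exp(e^{i\phi}x/2)$,
\[
c=\frac{e^{2i\phi}(1+\lambda^2)}{8(1-\lambda^2)},\qquad\varrho=\frac{2\lambda}{8(1-\lambda^2)} .
\]
Comparing $|\re c|$ with $\varrho$ amounts to comparing $|\cos2\phi|$ with $2\lambda/(1+\lambda^2)=\sin(2\arctan\lambda)$. This gives the stated sectors, and the formula for $\kappa$ gives $x_*$.

For $h(x)=1+x$ we have $c=\lambda^2/(1-\lambda^2)$ and $\varrho=\lambda/(1-\lambda^2)$. So $\kappa=\lambda/\sqrt{1-\lambda^2}$ when $\lambda>0$. When $\lambda=0$, recursion \eqref{eq:rec} reads $m_j=m_{j-1}+\E_\mu[F_jm_{j-1}F_j]$. The $m_j$ increase in the semidefinite order, and therefore
\[
\tr m_n=d+\sum_j\tr\big(m_{j-1}\E_\mu F_j^2\big)\le d+v\tr m_n .\qedhere
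\]
\end{proof}

\section{Proofs for Section \ref{sec:upper} (Bounding the operator norm)}
\begin{proof}[Proof of Lemma \ref{lem:scalar}]
The right-hand side is the quadratic form in $(y,g)$ with matrix
\[
Q=\begin{pmatrix}2\varphi_2-\lambda\varphi_1^2&\varphi_1(1-\lambda e^x)\\\varphi_1(1-\lambda e^x)&(1-\lambda^2e^{2x})/\lambda\end{pmatrix},\qquad\det Q=\frac{2(1-\lambda e^x)}\lambda\big[\varphi_2(1+\lambda e^x)-\lambda\varphi_1^2\big].
\]
The bracket is affine in $\lambda$ and positive at $\lambda=0$. For $x>0$, its value at $\lambda=e^{-x}$ is $2(\sinh x-x)/x^2\ge0$. For $x<0$, its value at $\lambda=1$ is $(1+e^x)(2\tanh(x/2)-x)/x^2\ge0$. The case $x=0$ follows by continuity. Thus $\det Q\ge0$, and since $Q_{22}>0$ we have $Q\succeq0$.

Let $\mathbf z=(1,\lambda\varphi_1/(1-\lambda e^x))^\top$. Then $Q\mathbf z=2(\varphi_2,\varphi_1)^\top$ and $\mathbf z^\top Q\mathbf z=2\Psi(x)$. The Cauchy--Schwarz inequality for $Q$ gives $(2\eta)^2\le2\Psi(x)\,(y,g)Q(y,g)^\top$.
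\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
For (1), $T+T^*$ is the difference between $VV^*$ and its block diagonal. Both lie between $0$ and $vI$.

For (2), note that $V$ and $T$ act column by column. We may therefore replace matrix-valued functions by $\mathbb C^d$-valued ones, and then $\tr VV^*\le Dv$. Write a unit vector $\eta$ as $\eta_j=\ell_j\hat\eta_j$ with $\|\hat\eta_j\|=1$ and $\ell_j>0$, discarding zero components. The scalar matrix $U_{jl}=\langle\hat\eta_j,(VV^*)_{jl}\hat\eta_l\rangle$ is a compression of $VV^*$. Hence $0\preceq U\preceq vI$ and $\tr U\le Dv$. Also
\[
\langle\eta,H\eta\rangle=\tr(JU),\qquad J_{lj}=\frac1{2i}\sgn(j-l)\,\ell_j\ell_l .
\]
Divide $[0,1]$ into consecutive intervals of lengths $\ell_j^2$. Then $J$ is the compression, to their normalized indicator functions, of the operator
\[
f\mapsto\frac1{2i}\int_0^1\sgn(t-\cdot)f(t)\,dt\qquad\text{on }L^2[0,1].
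\]
This operator has the orthonormal eigenbasis $e^{i\pi rt}$, for $r$ odd, with eigenvalues $1/(\pi r)$. By the min--max principle, the $r$th largest eigenvalue of either $J$ or $-J$ is at most $1/(\pi(2r-1))$. Therefore
\[
|\tr(JU)|\le\frac v\pi\sum_{r=1}^D\frac1{2r-1}\le\frac v\pi\Big(1+\frac12\log D\Big).
\]

For (3), let $s,s'$ be independent with law $\mu$. Cyclicity of the trace gives
\[
\langle\eta',T_G\eta\rangle=\sum_{l<j}\E\big\langle\eta_j'(s)G_l(s'),\,F_j(s)\eta_l(s')\big\rangle_F .
\]
Apply Cauchy--Schwarz and extend both resulting sums to all pairs $(j,l)$. They are then at most $v'\|\eta'\|^2$ and $v\|\eta\|^2$, respectively.
\end{proof}

\section{Proofs for Section \ref{sec:lower} (Lower bounds)}
\begin{proof}[Proof of Lemma \ref{lem:block}]
Take the chain $\lambda I+(1-\lambda)\Pi$ on $\{0,1\}$ with $\mu(1)=p$, and let $f(s)=s-p$. Let $\Sigma$ be the sum of $f(s_j)$ over $L=\lfloor\tau/p\rfloor$ consecutive steps. For admissible $\vartheta$,
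\[
\E e^{\vartheta\Sigma}=e^{-\vartheta pL}\,\mu^\top\big(P\operatorname{diag}(1,e^\vartheta)\big)^L\mathbf 1 .
\]
The eigenvalues $\rho$ of this matrix solve $(\rho-1)(\rho-\lambda e^\vartheta)=\rho p(1-\lambda)(e^\vartheta-1)$. As $p\to0$, one of them tends to $\lambda e^\vartheta<1$. The other is
\[
1+p\,\frac{(1-\lambda)(e^\vartheta-1)}{1-\lambda e^\vartheta}+O(p^2)=1+p\big(\psi(\vartheta)+\vartheta\big)+O(p^2).
\]
Its coefficient in the spectral expansion is continuous in $p$ and equals $1$ at $p=0$. Hence $\E e^{\vartheta\Sigma}\to e^{\tau\psi(\vartheta)}$. Taking $\vartheta=\theta/2$ and $\vartheta=\theta$, the first two moments of $e^{\theta\Sigma/2}$ converge to the stated values. These values satisfy Jensen's inequality, so they are the moments of some real variable $1+\xi$.

Now use $d-1$ blocks of $L$ steps, indexed by $l=0,\dots,d-2$. Set $F_j(s)=f(s)\bx_l\bx_l^\top$ in block $l$, and separate the blocks by gaps on which $F_j=0$. Then $\|F_j\|\le1$ and $\|\sum_j\E_\mu F_j^2\|\le Lp(1-p)W_{\max}\le\tau W_{\max}$. Block $l$ contributes the factor $I+(e^{\theta\Sigma_l/2}-1)\bx_l\bx_l^\top$.

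As the gaps grow, the finitely valued variables $\Sigma_l$ converge in law to independent copies of $\Sigma$. For i.i.d.\ coefficients $\xi_l$, the quantity $\E\|X_{d-1}\|_F^2$ is a polynomial in their first two moments. Letting the gaps tend to infinity, and then $p\to0$, proves the lemma.
\end{proof}

\end{document}
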